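# Separoids and modular pairs: a representation theorem for conditional independence

Claude

*Autonomous unpublished manuscript*

Dawid showed that a modular lattice carries a natural separoid. The same is known for any M-symmetric lattice, when independence is defined through modular pairs. We prove the converse: every separoid, finite or infinite, is induced by an M-symmetric lattice. The lattice can be taken simple and relatively complemented, and its separoid can be taken strong when the given one is. One countable complete lattice serves for all finite separoids, so its valid inference rules are exactly the consequences of the separoid axioms. By contrast, no algorithm decides whether a finite separoid is induced by a modular lattice, or whether it is induced by a strong separoid. We also axiomatise the non-symmetric relations that arbitrary lattices induce on their sublattices.

**Keywords:** basic separoid, completeness, conditional independence, M-symmetric lattice, modular pair, semi-graphoid, separoid, strong separoid, submodular

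## Introduction

The separoid axioms of Dawid [5] describe what many notions of irrelevance have in common. They are tied to lattice theory by theorems 4.2 and 4.4 of [5]: the relation $(x\vee z)\wedge(y\vee z)=z$ is a separoid exactly when the lattice is modular, and it is then a strong separoid. Adler [1,2] studied a refinement of this relation, based on modular pairs, that makes sense in any lattice. It agrees with Dawid's relation on modular lattices, and is a separoid exactly when the lattice is M-symmetric.

These results say which lattices give separoids. They leave open which separoids come from lattices. The embedding theorems of Dilworth, Grätzer and Kiss [6], and Czédli and Schmidt [4] give a partial answer, but they require a submodular rank function. Both modularity and the existence of a rank function force inference rules that do not follow from the axioms. Similar rules make the axioms incomplete for databases [15] and for probability [17].

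Here we answer the question in full. Our main result, theorem 4.2, is that *a relation on a join semilattice is a separoid if and only if it is induced by an M-symmetric lattice*. There is a corresponding statement for strong separoids. To our knowledge this is new even for finite semi-graphoids. We obtain it from a quantitative theorem: every abstract conditional information with values in $\{0,1,\dots,\infty\}$ can be realised as the amount by which the modular law fails in some lattice.

Part I recalls the axioms and introduces information functions. Part II constructs the lattices and derives the completeness results. Part III shows why modular lattices and lattices of finite length cannot serve, proves the undecidability result, and treats non-symmetric relations.

# Part I. Abstract structure

Section 1 collects known facts about separoids and modular pairs, together with one lemma on strong separoids. Section 2 introduces the numerical form of the axioms used in our construction.

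## 1. Separoids

We write $xy$ for $x\vee y$, with juxtaposition binding more tightly than $\wedge$.

**Definition 1.1** ([5]). A *separoid* on a join semilattice $S$ is a ternary relation satisfying:

- P1: $x\perp y\mid x$.
- P2: $x\perp y\mid z\Rightarrow y\perp x\mid z$.
- P3: $x\perp y\mid z$ and $w\le y\Rightarrow x\perp w\mid z$.
- P4: $x\perp y\mid z$ and $w\le y\Rightarrow x\perp y\mid zw$.
- P5: $x\perp y\mid z$ and $x\perp w\mid yz\Rightarrow x\perp yw\mid z$.

It is *basic* if $x\perp x\mid z$ implies $x\le z$. It is *strong* if $S$ is a lattice and

- P6: for $s,t\le v$, if $u\perp v\mid s$ and $u\perp v\mid t$, then $u\perp v\mid s\wedge t$.

A relation $\perp$ on $S$ is *induced* by a relation $\perp'$ on $S'$ if there is a join homomorphism $f:S\to S'$ with
$$x\perp y\mid z\iff f(x)\perp' f(y)\mid f(z).$$
A relation induced by a separoid is a separoid.

We use the *minimal representation* of [5, section 2.1]. Every separoid, even one on a quasiordered set, is induced through a surjective map by a basic separoid with an anti-symmetric order. If the first is strong, so is the second, and the map preserves meets. Accordingly, all our orders will be anti-symmetric.

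By [5, lemma 1.1], the basic separoids are exactly the relations satisfying P2 and the following one-sided axioms:

- N1: $x\perp y\mid z$ whenever $x\le z$ or $y\le z$.
- N2: $x\perp y\mid z$, $x'\le xz$ and $y'\le yz\Rightarrow x'\perp y'\mid z$.
- N3: $x\perp y\mid z$ and $w\le y\Rightarrow x\perp y\mid zw$.
- N4: $x\perp y\mid z$ and $w\perp y\mid xz\Rightarrow xw\perp y\mid z$.
- N5: $x\perp x\mid z\Rightarrow x\le z$.

In a separoid we shall use P2 and N2 without comment.

### 1.1. Modular pairs

A pair $(x,y)$ in a lattice $L$ is *modular* if $xw\wedge y=(x\wedge y)w$ for all $w\le y$. The lattice is *M-symmetric* if $(y,x)$ is modular whenever $(x,y)$ is. See [16] for the theory of these lattices.

**Definition 1.2.** We write $x\perp_L y\mid z$ if
$$xw\wedge yz=w\qquad\text{for all } w \text{ with } z\le w\le yz. \tag{1}$$
A relation is *induced by the lattice* $L$ if it is induced by $\perp_L$.

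This is Adler's M-independence. It says that $xz\wedge yz=z$ and that $(xz,yz)$ is a modular pair. In a modular lattice every pair is modular, so $\perp_L$ is then Dawid's relation. The next proposition is essentially in [1,2]; see in particular [1, exercise 2.41].

**Proposition 1.1.** On any lattice $L$, $\perp_L$ is the largest relation satisfying N1–N5. It is a separoid, necessarily basic, if and only if $L$ is M-symmetric.

*Proof.* All the axioms except N4 are immediate. Under the hypotheses of N4, if $z\le t\le yz$ then $xwt\wedge xyz=xt$. Hence $xwt\wedge yz=xt\wedge yz=t$.

Suppose that $\perp$ satisfies N1–N5, that $x\perp y\mid z$, and that $z\le w\le yz$. Put $m=xw\wedge yz$. Then N2 and N3 give $m\perp m\mid w$, so $m=w$.

Finally, $(x,y)$ is modular exactly when $x\perp_L y\mid x\wedge y$. Thus P2 for $\perp_L$ is equivalent to M-symmetry. □

In particular, in a basic separoid on a lattice, $x\perp y\mid z$ always implies (1).

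**Lemma 1.2.** In a basic separoid on a lattice, let $s,t\le v$, let $r=s\wedge t$, and suppose $x\perp v\mid r$. If $x\le m\le xs\wedge xt$, and P6 holds for $u=m$, then $m\le xr$. In particular, $xs\wedge xt=xr$ if the separoid is strong.

*Proof.* By P4, $xs\perp v\mid s$, so $m\perp v\mid s$. Likewise $m\perp v\mid t$, and hence $m\perp v\mid r$. Since $x\le m$, we obtain $m\perp xv\mid xr$. Since $m\le xv$, N5 gives $m\le xr$. □

## 2. Information functions

**Definition 2.1.** An *information function* on a join semilattice assigns to each triple a value $I(x;y\mid z)\in\{0,1,\dots,\infty\}$, subject to:

- I1: $I(x;y\mid z)=I(y;x\mid z)$.
- I2: $I(x;y\mid z)=0$ if $x\le z$.
- I3: $I(x;yw\mid z)=I(x;y\mid z)+I(x;w\mid yz)$.
- I4: $I(x;x\mid z)=0$ only if $x\le z$.

Here I3 is the usual chain rule. The triples where $I$ vanishes form a basic separoid, and we call $I$ *strong* if this separoid is strong.

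A strictly increasing, integer-valued submodular function $\phi$ gives the example $\phi(xz)+\phi(yz)-\phi(xyz)-\phi(z)$. Because the value $\infty$ is allowed, *every* basic separoid also gives an example: put $I=0$ where the relation holds and $I=\infty$ elsewhere. We call this its *two-valued function*.

By I1–I3, $I(x;y\mid z)$ is increasing in $x$ and $y$, and equals $I(xz;yz\mid z)$. Put $H(y\mid z)=I(y;y\mid z)$. Then
$$I(x;y\mid z)=I(x;w\mid z)+I(x;y\mid w)\qquad(z\le w\le yz), \tag{2}$$
$$H(y\mid z)=I(x;y\mid z)+H(y\mid xz), \tag{3}$$
$$H(xy\mid z)=H(x\mid z)+H(y\mid xz). \tag{4}$$
Equation (2) is a case of I3. Expanding $I(y;xy\mid z)$ in both orders gives (3), and replacing $y$ by $xy$ in (3) gives (4). By (4) and I4, an interval $[z,y]$ has length at most $H(y\mid z)$.

**Lemma 2.1.** An information function on a join semilattice $S$ extends to a lattice $L\supseteq S$ with $|L|\le\max(|S|,\aleph_0)$, where the inclusion preserves joins and all existing binary meets. If $S$ is a lattice, or satisfies the ascending chain condition, we can take $L$ to be $S$ with a new least element. A strong function then remains strong.

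*Proof.* Adjoin a least element $0$. Put $I(x;y\mid z)=0$ if $x$ or $y$ is $0$, and $I(x;y\mid0)=\infty$ for $x,y\in S$. The axioms persist: each new instance of I3 is either trivial or has $\infty$ on both sides. In the two special cases $S\cup\{0\}$ is a lattice. If $S$ is a lattice, the new instances of P6 are trivial.

In general, each finite join-closed subset $F\ni0$ of $S\cup\{0\}$ is a lattice. Form the ultraproduct of these lattices over an ultrafilter containing all the sets $\{F:x\in F\}$. Define $I$ on it by taking limits in the compact space $\{0,1,\dots,\infty\}$. Addition is continuous and $0$ is isolated, so I1–I4 hold. The diagonal embedding of $S$ preserves $I$, joins and existing binary meets. Let $L$ be the sublattice generated by its image. □

# Part II. Lattice models

A basic separoid on $L$ is contained in $\perp_L$, but may be smaller. To close the gap we must adjoin, for every dependent triple, an element $w$ violating (1), while keeping all the independences. Section 3 carries out one such step and section 4 iterates it.

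## 3. Adjoining a hyperplane

We place a new element just below the top of an interval $[c,b]$, in general position. The idea comes from adding a generic flat to a matroid by principal extensions [14]. The point here is that it can be done without a rank function.

### 3.1. The lattice

Let $c<b$ in a lattice $L$. Let $J$ be a set of elements $x\ge c$ such that
$$c\in J;\qquad c\le x\le y\in J\Rightarrow x\in J;\qquad x\in J\Rightarrow b\not\le x. \tag{5}$$
Form $L'$ by adding to the *old* elements of $L$ a *new* element $x^+$ for each $x\in J$. Identify an old element $x$ with $(x,1)$ if $b\le x$, and with $(x,0)$ otherwise. Identify $x^+$ with $(x,1)$. The order of $L\times\{0,1\}$ then gives
$$x\le y^+\iff x\le y,\qquad x^+\le y^+\iff x\le y,\qquad x^+\le y\iff xb\le y.$$

By (5), $L'$ is closed under coordinatewise meets. Thus $x^+\wedge y^+=(x\wedge y)^+$, while $x^+\wedge y$ is $(x\wedge y)^+$ if $b\le y$, and is $x\wedge y$ otherwise.

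Joins of old elements are unchanged. The join of $x^+$ with $y$, or with $y^+$, is $(xy)^+$ if $xy\in J$. If $xy\notin J$ there is no new upper bound, and the join is $xyb$. So $L'$ is a lattice with $L$ as a sublattice.

Put $h=c^+$. Then $c<h<b$, and for old $x$,
$$xh=x^+\ \text{ if } x\in J,\qquad xh=xb\ \text{ if } c\le x\notin J,\qquad x\wedge h=x\wedge c\ \text{ if } b\not\le x. \tag{6}$$

Define $\pi:L'\to L$ by $\pi x=x$ and $\pi x^+=xb$. This map preserves joins. Let $\delta(u)$ be $1$ for new $u$ and $0$ for old $u$. Let $u^\circ$ be the greatest old element below $u$, so that $(x^+)^\circ=x$.

### 3.2. The information function

Now let $L$ carry an information function with $H(b\mid c)\ge2$. For $x\ge c$ put $e(x)=I(b;x\mid c)$, and take
$$J=\{x\ge c: e(x)=0\}.$$
By (3) and I3,
$$H(b\mid x)\ge2\quad\text{and}\quad I(b;y\mid x)=e(xy)\qquad(x\in J,\ y\in L). \tag{7}$$
In particular (5) holds. Expanding $I(x;yb\mid z)$ in both orders, and using (7), gives
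$$I(x;y\mid zb)=I(x;y\mid z)+e(xy)\qquad(c\le z\le y\in J,\ \ xz\in J). \tag{8}$$

On $L'$ define
$$I'(u;v\mid t)=I(\pi u;\pi v\mid\pi t)+\delta(uvt)+\delta(t)-\delta(ut)-\delta(vt). \tag{9}$$

**Lemma 3.1.** $I'$ is an information function extending $I$, and $H'(xb\mid x^+)=1$ for $x\in J$.

*Proof.* Regard $I'$ at first as taking values in $\mathbb Z\cup\{\infty\}$. It extends $I$, has the stated value $H'(xb\mid x^+)$, and satisfies I1 and I2. It satisfies I3 because $\pi$ preserves joins and the terms in $\delta$ telescope.

To prove $I'\ge0$ we may assume $t\le u,v$. Up to symmetry, the correction $\delta(uv)+\delta(t)-\delta(u)-\delta(v)$ is negative in only three cases.

1. $t$ and $v$ are old, $u=x^+$, and $xv\notin J$. The correction is $-1$, and $I(xb;v\mid t)\ge I(b;v\mid x)=e(xv)\ge1$.
2. $t$ is old, $u=x^+$ and $v=y^+$. The correction is at least $-2$, and $I(xb;yb\mid t)\ge H(b\mid t)\ge H(b\mid x)\ge2$.
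3. $t=z^+$, $u=x^+$, $v=y^+$, and $xy\notin J$. The correction is $-1$, and $I(xb;yb\mid zb)\ge e(xy)\ge1$ by (8).

For I4 we must show that, when $t<u$,
$$H'(u\mid t)=H(\pi u\mid\pi t)+\delta(t)-\delta(u)>0.$$
This is clear if $u$ is old. If $u=x^+$ and $t$ is old, the value is at least $H(b\mid x)-1\ge1$. If $u=x^+$ and $t=z^+$, it is $H(x\mid zb)$, which equals $H(x\mid z)>0$ by (3) and (7). □

### 3.3. The strong case

For the height function of a semimodular lattice of finite length, P6 is the pseudomodularity of Björner and Lovász [3], who studied its behaviour under matroid constructions. We need a preservation result for arbitrary information functions.

**Lemma 3.2.** If $I$ is strong, so is $I'$.

*Proof.* Write $\perp$ for the separoid of $I'$. For old elements $c\le x\le y$, (9) gives
$$I'(h;y\mid x)=I(b;y\mid x)+\delta(yh)-\delta(xh). \tag{10}$$
Taking $x=c$, we find
$$h\perp y\mid c\iff e(y)\le1. \tag{11}$$
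Suppose $s,t\le v$, $u\perp v\mid s$ and $u\perp v\mid t$. Put $r=s\wedge t$. We prove $u\perp v\mid r$ in four steps.

*Step 1: $u=x$ is old and $x\perp v\mid v^\circ$.* We first show $x\perp v\mid s^\circ$. We may suppose $s=z^+$, and by P5 it is enough to prove $x\perp h\mid z$.

- If $v$ is old, then $b\le v$, so $0=I'(x;b\mid z^+)=1-\delta(xzh)$. Hence $xz\in J$ and $h\perp xz\mid c$.
- If $v=y^+$, then $h\perp y\mid c$ and $h\perp x\mid y$. Hence $h\perp xy\mid c$.

In both cases P4 gives $x\perp h\mid z$.

Similarly $x\perp v\mid t^\circ$. Now P6 in $L$ gives $x\perp v^\circ\mid s^\circ\wedge t^\circ$. Together with $x\perp v\mid v^\circ$, this yields $x\perp v\mid s^\circ\wedge t^\circ$. By P4, $x\perp v\mid r$.

*Step 2: $u=x$ is old and $x\perp v\mid v^\circ$ fails.* Then $v=y^+$ is new. By P4 neither $s$ nor $t$ is below $y$, so $s=z_1^+$ and $t=z_2^+$. Also $e(xy)\ge2$, since otherwise (11) would give $x\perp h\mid y$. For $c\le z\le y$ we therefore have
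$$I'(x;y^+\mid z^+)=I(x;y\mid zb)-\delta(xzh).$$
If $\delta(xzh)=1$, then $I(x;y\mid zb)\ge2$ by (8). So in all cases
$$x\perp y^+\mid z^+\iff x\perp yb\mid zb. \tag{12}$$
Applying (12) to $z_1$ and $z_2$, and then P6 in $L$, we obtain $x\perp yb\mid z_1b\wedge z_2b$. Since $b\perp y\mid z_1\wedge z_2$, lemma 1.2 in $L$ shows that $z_1b\wedge z_2b=(z_1\wedge z_2)b$. Now (12) with $z=z_1\wedge z_2$ gives $x\perp v\mid r$.

Thus P6 holds in $L'$ for every old $u$.

*Step 3: $u=h$ and $c\le r$.* If $h\le v$, then N5 gives $h\le s$ and $h\le t$, and the conclusion is trivial. Otherwise $v,s,t$ are all old.

If $s\in J$, then $h\perp s\mid c$ and $h\perp v\mid s$ give $h\perp v\mid c$, and so $h\perp v\mid r$. The same applies if $t\in J$.

In the remaining case $s,t,v\notin J$. Then (10) gives $b\perp v\mid s$ and $b\perp v\mid t$, whence $b\perp v\mid r$. By (2), $e(r)=e(v)>0$. So $r\notin J$, and (10) gives $h\perp v\mid r$.

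*Step 4: $u=x^+=xh$.* We already know that $x\perp v\mid r$. We claim that $m=xs\wedge xt$ equals $xr$.

Lemma 1.2, applied in $L'$ to the old element $m^\circ\ge x$, gives $m^\circ\le xr$. This settles the claim if $m$ is old. If $m$ is new, then so is one of $s,t$, and hence $h\le v$. By (1), $h\le xs\wedge v=s$, and likewise $h\le t$. So $m=m^\circ h\le xr$, as claimed.

By P4, $h\perp xv\mid xs$ and $h\perp xv\mid xt$. Since $c\le x$, step 3 gives $h\perp xv\mid xr$. Combining this with $x\perp v\mid r$ yields $xh\perp v\mid r$. □

## 4. Representation

### 4.1. Information as length

We call a lattice *simple* if it has no congruences other than equality and the universal relation.

**Theorem 4.1.** Let $I$ be an information function on a lattice $L$. Then $I$ extends to an information function on a lattice $K$, containing $L$ as a sublattice, such that for all $x,y,z\in K$,
$$I(x;y\mid z)=\sup_{z\le w\le yz}\operatorname{length}\,[\,w,\ xw\wedge yz\,]. \tag{13}$$
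Moreover:

(i) $K$ is M-symmetric, simple and relatively complemented, and $|K|\le\max(|L|,\aleph_0)$.

(ii) If $I$ is strong, so is its extension.

(iii) If $L$ has a least element and satisfies the ascending chain condition, the same is true of $K$, which is therefore complete.

*Proof.* Put $K_0=L$. Given $K_n$, well-order its pairs $c<b$ with $H(b\mid c)\ge2$. Apply lemma 3.1 for each pair in turn, taking unions at limit stages, and call the result $K_{n+1}$. Let $K=\bigcup_nK_n$.

The axioms I1–I4 and P6 survive unions of chains. So $K$ carries an information function, and (ii) follows from lemma 3.2. Each step at most doubles the size, which gives the bound on $|K|$. By (6), $K$ has the following property.

> (∗) Let $c<b$ with $H(b\mid c)\ge2$, and let $F\subseteq K$ be finite. There is $h$ with $c<h<b$ and $H(b\mid h)=1$ such that, for each $x\in F$: if $x\ge c$ and $I(b;x\mid c)>0$ then $xh=xb$; and if $b\not\le x$ then $x\wedge h=x\wedge c$.

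*Proof of (13).* We may assume $z\le x,y$. If $z\le w\le y$ and $m=xw\wedge y$, then
$$\operatorname{length}[w,m]\le H(m\mid w)\le I(x;y\mid w)\le I(x;y\mid z).$$

Conversely, let $k\le I(x;y\mid z)$ be finite. We construct $y=w_0>w_1>\dots>w_k\ge z$ with
$$xw_j=xy,\qquad I(x;w_j\mid z)\ge k-j.$$
Suppose $w_j$ has been found and $j<k$. By (3), $H(w_j\mid z)\ge1$.

- If $H(w_j\mid z)=1$, then (3) forces $j=k-1$ and $w_j\le x$. Take $w_k=z$.
- Otherwise apply (∗) with $c=z$, $b=w_j$ and $F=\{x\}$, and take $w_{j+1}=h$. Then $xh=xw_j$. By (2) and (3), $I(x;w_j\mid z)\le I(x;h\mid z)+1$.

The interval $[w_k,xw_k\wedge y]=[w_k,y]$ has length at least $k$. This proves (13).

*Proof of (i).* By (13), the separoid of $I$ is $\perp_K$. Hence $K$ is M-symmetric.

By (∗), any non-empty finite set of elements strictly between $c$ and $b$ has a common complement in $[c,b]$, itself strictly between $c$ and $b$. In particular $K$ is relatively complemented.

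Suppose a congruence identifies $p<q$, and take any $c\le p$ and $b\ge q$. A complement $x$ of $p$ in $[c,q]$ satisfies $x>c$ and $x\equiv c$. If $x=b$, then $c\equiv b$. Otherwise choose in $[c,b]$ a complement $h$ of $x$, and a common complement $h'$ of $x$ and $h$. Then $h\equiv b\equiv h'$, so again $c=h\wedge h'\equiv b$. Any two elements lie in such an interval $[c,b]$, so $K$ is simple.

*Proof of (iii).* No step changes the least element. Since $H'(xb\mid x^+)=1$, transfinite induction shows that each $u\in K$ lies below some $s(u)\in L$ with $H(s(u)\mid u)<\infty$.

Let $u_1\le u_2\le\cdots$ in $K$. The joins $s(u_1)\cdots s(u_n)$ have a constant value $s$ for $n\ge N$, say. By (3) and (4),
$$H(s\mid u_N)\le\sum_{i\le N}H(s(u_i)\mid u_i)<\infty.$$
So the chain eventually lies in the interval $[u_N,s]$, which has finite length. □

For a finite lattice with a rank function, an embedding that preserves ranks is supplied by the theorem of Dilworth and of Grätzer and Kiss [6], even with $K$ finite. It is the value $\infty$ that brings all separoids within reach.

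### 4.2. The main theorem

**Theorem 4.2.** A ternary relation $\perp$ on a join semilattice $S$ is a separoid if and only if there are an M-symmetric lattice $K$ and a join homomorphism $f:S\to K$ with
$$x\perp y\mid z\iff f(x)\perp_Kf(y)\mid f(z).$$
For a separoid, the following can be arranged simultaneously:

(i) $K$ is simple and relatively complemented, and $|K|\le\max(|S|,\aleph_0)$.

(ii) If $\perp$ is basic, $f$ is injective and preserves all existing binary meets.

(iii) If $\perp$ is strong, $f$ is a lattice homomorphism and $\perp_K$ is strong.

We can further require either one of the following:

(a) $K$ is complete and satisfies the ascending chain condition, provided that $S$ satisfies that condition.

(b) The dual of $K$ is also M-symmetric.

*Proof.* The "if" part follows from proposition 1.1.

For the converse, pass to the minimal representation. This retains the ascending chain condition, since an ascending chain can be lifted by taking successive joins of preimages. Give it its two-valued function, and apply lemma 2.1 followed by theorem 4.1. This proves the representation, with (i)–(iii) and (a).

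For (b), let $K^{(1)}$ be the lattice just obtained. Construct $K^{(n+1)}$ by applying theorem 4.1 to the *two-valued* function of $\perp_{K^{(n)}}$. The union $K$ of these lattices is simple and relatively complemented, and satisfies the same bound on its size.

The union of their separoids is a basic separoid on $K$, strong if $\perp$ is. By proposition 1.1 it is contained in $\perp_K$. It equals $\perp_K$, because a violation of (1) in $K^{(n)}$ remains one in $K$.

Now let $x,y\in K^{(n)}$ be incomparable. In the next round $H(xy\mid x)=\infty$. So (∗) supplies $h$ with $x<h<xy$ and $y\wedge h=y\wedge x$. Then
$$(y\wedge h)\vee x=x\ne h=(y\vee x)\wedge h,$$
so $(y,x)$ is not a modular pair in the dual lattice. The modular pairs of the dual are therefore exactly the comparable pairs, and these form a symmetric relation. □

A lattice of finite length that is M-symmetric, together with its dual, is modular [16]. Thus the lattices in (b), which induce all separoids, reduce in finite length to those of Dawid's theorem.

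### 4.3. Completeness of the axioms

A *rule* consists of finitely many premises and one conclusion, each of the form $x\perp y\mid z$, where $x,y,z$ are joins of variables.

**Corollary 4.3.** There is a countable complete M-symmetric lattice $U$ that induces every finite separoid. A rule is valid for $\perp_U$ if and only if it is derivable from P1–P5.

*Proof.* List the finite basic separoids as $S_1,S_2,\dots$. Consider the sequences in $\prod S_i$ that equal the top element in all but finitely many places, with the coordinatewise relation. They form a countable separoid, which satisfies the ascending chain condition and induces each $S_i$. Apply theorem 4.2(a).

The statements derivable from the premises of a rule form a separoid on the free join semilattice on its variables. This separoid is finite, so $U$ induces it. Hence an underivable rule fails in $U$. Derivable rules hold there by proposition 1.1. □

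Every semi-graphoid is the restriction of a separoid to disjoint triples [5, section 3.2]. So $U$ also represents every finite semi-graphoid.

**Corollary 4.4.** The universal first-order theory of M-symmetric lattices $K$, in the language of $\vee$, $\wedge$ and $\perp_K$, is decidable.

*Proof.* By theorem 4.2(ii), it is the universal theory of basic separoids on lattices. Suppose a universal sentence with $n$ subterms fails in such a separoid. The values of the subterms, their joins, and the meet of them all form a lattice with at most $2^n$ elements. Each subterm keeps its value there, and the restricted relation is a basic separoid. So only finitely many structures need be examined. □

For modular lattices even the word problem is undecidable [10,13].

# Part III. Limits and extensions

Section 5 shows what happens when the class of inducing structures is narrowed. Section 6 widens it to all lattices.

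## 5. Narrower classes

### 5.1. Modularity and finite length

The next example uses a cyclic rule of the kind found in [15,17].

**Example 5.1.** On the subsets of $\{a,b,c,d\}$, let $x\perp y\mid z$ hold if $x\subseteq z$, or $y\subseteq z$, or $(x\setminus z)\perp(y\setminus z)\mid z$ is, up to symmetry, one of
$$a\perp b\mid c,\qquad a\perp c\mid d,\qquad a\perp d\mid b.$$
Axioms P1–P4 are clear. So is P5 when $x\subseteq z$, $y\subseteq z$ or $w\subseteq yz$. Otherwise its first premise forces $|yz|=2$ and $x\not\subseteq yz$, so its second premise fails. We therefore have a separoid, in which $a\perp c\mid b$ is false.

In a modular lattice, $x\perp y\mid z$ is equivalent to $x\wedge yz=x\wedge z$ [5, theorem 4.2]. The three statements then give
$$a\wedge b\le a\wedge bc=a\wedge c\le a\wedge cd=a\wedge d\le a\wedge db=a\wedge b,$$
which forces $a\perp c\mid b$.

In an M-symmetric lattice of finite length, the height $\rho$ is submodular, with equality exactly on modular pairs [16]. The same argument then applies to the decreasing function $z\mapsto\rho(az)-\rho(z)$.

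So, even for finite $S$, the lattice in theorem 4.2 cannot in general be modular or of finite length. □

### 5.2. Undecidability

Undecidability is known for several particular models: modular lattices [10,13], databases [9], discrete probability [11,12], and limits of entropy functions [18]. We show that the axioms P1–P6 already cause it.

The encoding by von Neumann frames is classical, and obtaining products from three concurrent lines is the method of Yashfe [18]. Here P6 supplies the intersection, without modularity or a rank function.

We use a theorem of Gurevich [7,8] on implications from finitely many semigroup equations to one further equation: no recursive set contains all the implications true in every semigroup and excludes all those false in some finite semigroup. By naming subwords, we may take the hypotheses to have the form $\alpha\cdot\beta=\gamma$, and the conclusion the form $\alpha_0=\beta_0$, where all the letters are variables.

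**Theorem 5.1.** No recursive set contains every rule valid in all strong separoids and excludes every rule that fails in the subspace lattice of some finite vector space over $\mathbb F_2$.

*Proof.* Work above a fixed element $o$ in a basic strong separoid, and write $x\perp y$ for $x\perp y\mid o$. Let each of $a_1,\dots,a_4$ be independent, in this sense, of the join of the other three.

For $i\ne j$, an *arrow* $i\to j$ is an element $f$ with $fa_j=a_ia_j$ and $f\perp a_j$. A *path* from $i$ to $k$ is a join of arrows $i\to\cdots\to k$ passing through distinct indices. We need three facts.

(A) An arrow $f:i\to j$ is independent of any join $A$ of the $a$'s that includes $a_j$ and omits $a_i$. Indeed, $a_i\perp A\mid a_j$ gives $f\perp A\mid a_j$, and P5 applies.

(B) A path $T$ from $i$ to $k$ satisfies $a_i\le Ta_k$ and $T\perp a_k$. The first assertion is clear. For the second, use induction, writing $T=fT'$ with $f$ the first arrow. By (A), $f\perp T'a_k$, so $a_k\perp f\mid T'$. Combine this with $a_k\perp T'$.

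(C) If an arrow $p$ and a path $Q$ lie below a path $T$, all going from $i$ to $k$, then $p\le Q$. Indeed, $p\le Qa_k\wedge T=Q$, by (B) and (1). In particular, at most one arrow $i\to k$ lies below $T$.

Fix elements $n_{ij}=n_{ji}$ that are arrows in both directions. Call a family $F=(f_{ij})$ of arrows *coherent* if, for all distinct $i,j,k$,
$$f_{ik}\le f_{ij}n_{jk},\qquad f_{ik}\le n_{ij}f_{jk}.$$
We show that the coherent families form a semigroup.

Let $F,G$ be coherent and $\{i,j,k,l\}=\{1,2,3,4\}$. Put
$$p=f_{ij}g_{jk}\wedge a_ia_k,\qquad X=f_{il}g_{lk},\qquad Y=a_ia_ja_k.$$
We have $X\le f_{ij}g_{jk}n_{lj}$, and $n_{lj}\perp Y$ by (A). Hence $X\perp Y\mid f_{ij}g_{jk}$. Also $X\le a_ia_ka_l$ and $a_l\perp Y$, so $X\perp Y\mid a_ia_k$. By P6, $X\perp Y\mid p$.

Now (B) and (1) give $a_i\le Xpa_k\wedge Y=pa_k$. Also $p\perp a_k$, by (B). So $p$ is an arrow $i\to k$. Interchanging $j$ and $l$ gives the same arrow, since both lie below the path $f_{il}n_{lj}g_{jk}$. Call it $p_{ik}$, and define $F\cdot G=(p_{ik})$.

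Applying (C) to the paths $f_{ij}g_{jk}n_{kl}$ and $n_{ik}f_{kj}g_{jl}$ gives $p_{il}\le p_{ik}n_{kl}$ and $p_{il}\le n_{ik}p_{kl}$. So $F\cdot G$ is coherent.

For a third coherent family $D$, the $(i,l)$ entries of $(F\cdot G)\cdot D$ and $F\cdot(G\cdot D)$ both lie below $f_{ij}g_{jk}d_{kl}$. By (C) they are equal, so the product is associative. Again by (C), $D=F\cdot G$ if and only if $d_{ik}\le f_{ij}g_{jk}$ for all distinct $i,j,k$.

Given a semigroup implication, form a rule in variables $o,a_i,n_{ij},f^\alpha_{ij}$, expressing each inequality $x\le z$ as $x\perp x\mid z$. Its premises say that:

- every variable is above $o$, and the $a_i$ and $n_{ij}$ are as described;
- each $(f^\alpha_{ij})$ is a coherent family of arrows;
- $f^\gamma_{ik}\le f^\alpha_{ij}f^\beta_{jk}$ for each hypothesis $\alpha\cdot\beta=\gamma$ and all distinct $i,j,k$.

Its conclusion is $f^{\alpha_0}_{12}\le f^{\beta_0}_{12}$.

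If the implication holds in all semigroups, the rule holds in all basic strong separoids. By the minimal representation it then holds in all strong separoids.

Suppose instead that the implication fails in a finite semigroup. Represent that semigroup faithfully by linear maps acting on the right of a finite $\mathbb F_2$-space $V$. Let $a_i$ be the $i$th summand of $V^4$, and write $v_i$ for the copy of $v\in V$ in it. Put
$$o=0,\qquad n_{ij}=\{v_i+v_j:v\in V\},\qquad f^\alpha_{ij}=\{v_i+(v\alpha)_j:v\in V\}.$$
These subspaces satisfy the premises and violate the conclusion. The result now follows from Gurevich's theorem. □

**Corollary 5.2.** Let $\mathcal C$ be any class of strong separoids that contains those of the finite $\mathbb F_2$-subspace lattices. It is undecidable whether a finite separoid is induced by a member of $\mathcal C$. This applies to the separoids of modular lattices, and to the class of all strong separoids.

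*Proof.* A decision procedure would let us test whether a rule is valid in $\mathcal C$, by examining the finitely many separoids on the free join semilattice on its variables. The valid rules would then form a recursive set of the kind excluded by theorem 5.1. □

## 6. Non-symmetric irrelevance

Dawid [5, section 12] raised the problem of finding a framework for irrelevance without P2. For relations arising from lattices, the construction of section 3.1 identifies the exact axioms.

**Theorem 6.1.** A ternary relation $\perp$ on a lattice $L$ satisfies N1–N5 if and only if it is the restriction of $\perp_K$ for some lattice $K$ having $L$ as a sublattice. If $L$ is finite, $K$ can be taken finite.

*Proof.* The "if" part follows from proposition 1.1. For the converse we may suppose $|L|>1$. For each $c<b$, the set $J=\{x\ge c:x\perp b\mid c\}$ satisfies (5), by N1, N2 and N5. Let $L_{c,b}$ be the resulting extension of $L$. By N2 we need only consider triples with $z\le x,y$.

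Suppose $x\perp y\mid z$. We check (1) in $L_{c,b}$. For old $w$ it follows from proposition 1.1. If $w=t^+$, then $z\le t$ and $tb\le y$, so N3 and N2 give $x\perp b\mid t$. Since $t\perp b\mid c$, N4 gives $xt\in J$. Hence
$$xw\wedge y=(xt)^+\wedge y=(xt\wedge y)^+=t^+.$$

Suppose instead that $x\perp y\mid z$ fails. Then $z<y$, and in $L_{z,y}$ we have $x\notin J$. So $xh\wedge y=y\ne h$, and (1) fails there.

Let $K$ be the product of all the $L_{c,b}$, with $L$ embedded diagonally. Condition (1) holds in a product exactly when it holds in each factor, so $K$ has the required property. □

## 7. Conclusion

The axioms P1–P5 were abstracted from probability, for which they are incomplete. Theorem 4.2 shows that they are exactly the laws of modular pairs in M-symmetric lattices. Every separoid, whatever its origin, can therefore be read from the order of a lattice alone.

We have obtained a complete lattice only for separoids satisfying the ascending chain condition, which include all finite ones. Whether every separoid is induced by a complete M-symmetric lattice is not settled here.
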